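\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vto}{\overset{v}{\to}}
\newcommand{\Top}{\operatorname{Top}}

\begin{document}
\title{\textbf{On Characterizing Almost Sure Vague Convergence of Random Measures with Applications to Bayesian Nonparametric Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu_n=\sum_{i=1}^n p_{i,n}\delta_{\theta_i}$, where the locations $\theta_i$ are independent and identically distributed in a complete separable metric space and each random weight may depend on its own location. We give necessary and sufficient conditions for $\mu_n$ to converge vaguely almost surely, with no assumption on the limit, and we identify the limit. Convergence of the first $k$ terms for every $k$ is not enough. Exactly two further conditions are needed: the truncated mean measures must converge, and the level sets of the weights must be close to a family of sets that has only $e^{o(m)}$ members of size $m$. If the locations have a nonatomic law and carry the limit, vague convergence is equivalent to local convergence in total variation. As an application, a known finite approximation of the beta process is shown to converge in total variation for every concentration function. Its error has exact order $1/n$ when that function is bounded away from zero and infinity.

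\vspace{9pt}\noindent\textsc{Key words:} Bernoulli processes, Beta process, Borel property, Random measures, Vague convergence.

\vspace{9pt}\noindent\textbf{MSC 2020} Primary 60G57, 60F15; Secondary 62F15, 40C05.
\end{abstract}

\section{Introduction}

This paper determines when a sequence of random measures
\begin{equation}\label{mun}
\mu_n=\sum_{i=1}^n p_{i,n}\delta_{\theta_i}
\end{equation}
converges vaguely almost surely (a.s.). The locations $\theta_i$ are independent and identically distributed (i.i.d.) with law $\Pi$, and the weights $p_{i,n}$ are nonnegative. Such sums are used to approximate priors like the Dirichlet process (Ferguson, 1973) and the beta process (Hjort, 1990). For real locations and weights independent of them, Al-Labadi (2016) states that $\mu_n$ converges to $\mu=\sum_{i\ge1}p_i\delta_{\theta_i}$ if and only if, for every $k$, the truncation $\mu_n^{(k)}=\sum_{i\le k}p_{i,n}\delta_{\theta_i}$ converges to $\mu^{(k)}=\sum_{i\le k}p_i\delta_{\theta_i}$. The ``if'' part needs another hypothesis: for $p_{i,n}=1/n$, every truncation tends to $0$ while $\mu_n$ tends to $\Pi$. A tail condition repairs the statement, but only by excluding such limits. A criterion that covers all limits must contain a strong law of large numbers for arbitrary arrays of weights.

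Our main result, Theorem \ref{main}, is such a criterion. It holds on any complete separable metric space, and it allows $p_{i,n}$ to depend on $\theta_i$, as the weights of a nonhomogeneous beta process do. When the weights are independent of the locations, it reads as follows. The measures $\mu_n$ converge a.s.\ if and only if, a.s., each $p_{i,n}$ converges as $n\to\infty$, the total mass converges, and
\begin{equation}\label{crit}
\int_0^\infty \min_{G\in\cG}\big|\{i:p_{i,n}>\lambda\}\,\triangle\, G\big|\,d\lambda\longrightarrow0
\end{equation}
for some family $\cG$ of finite sets that has $e^{o(m)}$ members of size $m$.

Several earlier results are close to this one. For weights independent of the locations, Kallenberg (1975) characterized convergence in distribution, and limits of the form $\sum_i p_i\delta_{\theta_i}+\beta\Pi$ appear there. Pruitt (1966) characterized the weak law for weighted averages and gave sufficient conditions for the strong law. For coin tossing and nonrandom weights, the strong law is called the Borel property of the array. Hill (1951, 1954) found necessary conditions for it, as well as the sufficient condition
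\begin{equation}\label{hill}
\sum_n\exp\Big(-\delta\Big/\sum_i p_{i,n}^2\Big)<\infty\quad\text{for all }\delta>0.
\end{equation}
Weber (1995) gave a more general sufficient condition in terms of Gaussian processes. The theorem of Bednorz and Lata{\l}a (2014) describes the suprema of coin tossing sums through a decomposition and a chaining functional, and so yields an abstract criterion in that case. It is the one deep result that we use. Our contributions are the passage from chaining to the counting condition (\ref{crit}), and the characterization for arbitrary limits and location dependent weights. To our knowledge, neither has appeared before. The idea of explaining the size of a random supremum by a small family of sets is Talagrand's; see Park and Pham (2024) for a result of this type on positive selector processes. The symmetrization and contraction arguments are classical (Ledoux and Talagrand, 1991).

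Section 2 proves the criterion and deduces the corrected form of the truncation statement. Section 3 treats the beta process. Section 4 compares the criterion with earlier ones, and Section 5 concludes.

\section{Characterizing Vague Convergence of Random Measures}

Let $(X,d)$ be a complete separable metric space, and let $\cM$ be the set of Borel measures on $X$ that are finite on bounded sets. We write $\mu f=\int f\,d\mu$, and $B_j$ denotes the ball of radius $j=1,2,\ldots$ about a fixed point.

\begin{definition}
For $\mu,\mu_1,\mu_2,\ldots\in\cM$, the notation $\mu_n\vto\mu$ means that $\mu_nf\to\mu f$ for every test function $f$, that is, every bounded continuous $f\ge0$ with bounded support.
\end{definition}

A bounded metric gives weak convergence. On $\mathbb R$, the metric $\min(|x-y|,1)+|x_+-y_+|$ gives convergence of distribution functions at continuity points, which is the notion used by Al-Labadi (2016). The space $\cM$ is Polish in the vague topology (Kallenberg, 2017, Theorem 4.2).

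Let $\cF$ be the countable class of functions $\min\{1,j\,d(\cdot,X\setminus U)\}$, where $j\ge1$ is an integer and $U$ is a finite union of open balls with rational radii and centres in a fixed countable dense set. The indicator of any open set is an increasing limit of members of $\cF$, and on any bounded set some member equals $1$. By the portmanteau theorem, it is therefore enough to test $\mu_n\vto\mu$ on $\cF$. Moreover, for $x\ne y$, some $f\in\cF$ has $f(x)=1$ and $f(y)=0$.

We first study the weights alone. An \emph{array} is a sequence of vectors $a_n=(a_{i,n})_{i\ge1}$ with $\sup_n\|a_n\|_1<\infty$. Throughout, $(\eps_i)$ are independent symmetric random signs, independent of all other variables. For a vector $a$, put $\{a>\lambda\}=\{i:a_i>\lambda\}$.

\begin{definition}
Let $\cG$ be a family of finite subsets of $\mathbb N$ with $\emptyset\in\cG$. For a finite set $S$ and a nonnegative $a\in\ell^1$, put
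\[
\Delta(S,\cG)=\min_{G\in\cG}|S\triangle G|,\qquad D_\cG(a)=\int_0^\infty\Delta(\{a>\lambda\},\cG)\,d\lambda.
\]
The family is \emph{thin} if $\sum_{G\in\cG}e^{-\delta|G|}<\infty$ for every $\delta>0$. Equivalently, the number of its members of size $m$ is finite for each $m$ and is at most $e^{o(m)}$.

A nonnegative array is \emph{compressible} if $D_\cG(a_n)\to0$ for some thin $\cG$. A real array is \emph{null} if $\sum_i\eps_ia_{i,n}\to0$ a.s.
\end{definition}

Since $\int_0^\infty|\{a>\lambda\}\triangle\{a'>\lambda\}|\,d\lambda=\|a-a'\|_1$, we have
\begin{equation}\label{lip}
|D_\cG(a)-D_\cG(a')|\le\|a-a'\|_1.
\end{equation}

The next statement is Theorem 1.1 of Bednorz and Lata{\l}a (2014), combined with Talagrand's majorizing measure theorem, which is formula (1) of the same paper. The set $V_k$ is obtained by choosing one point from each cell of the $k$th admissible partition.

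\begin{theorem}\label{BL}
There is a universal constant $L$ with the following property. Let $T\subset\ell^2$ be countable, with $b=\E\sup_{t\in T}|\sum_i\eps_it_i|<\infty$. Then there are sets $V_k\subset\ell^2$, $k\ge0$, with $1\le|V_k|\le2^{2^k}$, such that for each $t\in T$ some $v\in\ell^2$ satisfies
\[
\|t-v\|_1\le Lb,\qquad\sum_{k\ge0}2^{k/2}\min_{w\in V_k}\|v-w\|_2\le Lb.
\]
\end{theorem}

The key step is to turn these approximating vectors into approximating sets.

\begin{lemma}\label{level}
Let $T$ be a countable set of nonnegative vectors in $\ell^1$, let $b<\infty$ be as in Theorem \ref{BL}, and let $q\ge1$ be an integer. There is a family $\cH\ni\emptyset$ of finite sets such that
\begin{enumerate}
\item every nonempty member of $\cH$ has at least $q$ elements;
\item for every $m$, at most $2^{m/q}$ members of $\cH$ have size $m$;
\item $D_\cH(t)\le(6L+2)\sqrt q\,b$ for all $t\in T$.
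\end{enumerate}
\end{lemma}

\begin{proof}
Apply Theorem \ref{BL}. Taking positive parts fixes $T$ and does not increase $\ell^1$ or $\ell^2$ distances, so we may assume that the vectors $v$ and the elements of the $V_k$ are nonnegative. For a nonnegative $w\in\ell^2$, let $\Top_m(w)$ be the set of indices of its $m$ largest coordinates, with ties resolved in favour of smaller indices. These sets increase with $m$. Define
\[
\cH=\{\emptyset\}\cup\{\Top_m(w):k\ge0,\ w\in V_k,\ q2^k\le m<q2^{k+1}\}.
\]
The size $m$ determines $k$, and $2^{2^k}\le2^{m/q}$. This gives the first two properties.

Fix $t\in T$ and its vector $v$, which lies in $\ell^1$. Put $S_\lambda=\{v>\lambda\}$ and $m(\lambda)=|S_\lambda|$, so that $S_\lambda=\Top_{m(\lambda)}(v)$. By comparison with $\emptyset$, the levels with $m(\lambda)<q$ contribute to $D_\cH(v)$ at most
\[
\sum_{i\in\Top_q(v)}v_i\le\sqrt q\,(\|t\|_2+\|t-v\|_1)\le\sqrt q\,(2+L)b.
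\]
Here we used Khintchine's inequality $\|t\|_2\le2\,\E|\sum_i\eps_it_i|$.

Next fix $k\ge0$, let $w\in V_k$ be nearest to $v$, and put
\[
I_k=\{\lambda>0:q2^k\le m(\lambda)<q2^{k+1}\},\qquad K=\Top_{q2^{k+1}}(v)\cup\Top_{q2^{k+1}}(w).
\]
For $\lambda\in I_k$, the set $H_\lambda=\Top_{m(\lambda)}(w)$ belongs to $\cH$. Both $S_\lambda$ and $H_\lambda$ lie in $K$, and $|S_\lambda\setminus H_\lambda|=|H_\lambda\setminus S_\lambda|$. If $w_i\le\lambda$ for all $i\notin H_\lambda$, then $w_i\le\lambda<v_i$ on $S_\lambda\setminus H_\lambda$. Otherwise $w_i>\lambda$ for all $i\in H_\lambda$, and then $v_i\le\lambda<w_i$ on $H_\lambda\setminus S_\lambda$. In both cases,
\[
|S_\lambda\triangle H_\lambda|\le2\,\big|\{i\in K:\min(v_i,w_i)\le\lambda<\max(v_i,w_i)\}\big|.
\]
Since $|K|\le q2^{k+2}$, integration and the Cauchy--Schwarz inequality give
\[
\int_{I_k}\Delta(S_\lambda,\cH)\,d\lambda\le2\sum_{i\in K}|v_i-w_i|\le4\sqrt q\,2^{k/2}\|v-w\|_2.
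\]
Summing over $k$, we get $D_\cH(v)\le(5L+2)\sqrt q\,b$. The third property follows from (\ref{lip}).
\end{proof}

For an array $a=(a_n)$, put $b_N(a)=\E\sup_{n\ge N}|\sum_i\eps_ia_{i,n}|$. By bounded convergence, the array is null if and only if $b_N(a)\to0$. Sums of null arrays are null, and the following further properties hold.

\begin{lemma}\label{null}
Let $(a_{i,n})$ be an array.
\begin{enumerate}
\item[(a)] If it is null, then $\|a_n\|_\infty\to0$, and $(c_ia_{i,n})$ is null for any numbers $c_i\in[-1,1]$.
\item[(b)] Let $\xi_i$ be i.i.d.\ $\{0,1\}$-valued variables with mean $\pi>0$. If $(\xi_ia_{i,n})$ is a.s.\ null, then $(a_{i,n})$ is null.
\end{enumerate}
\end{lemma}

\begin{proof}
Jensen's inequality gives $|a_{i,n}|\le b_n(a)$. If the $c_i$ are written as the means of independent $\pm1$-valued variables, it also gives $b_N(ca)\le b_N(a)$. This proves (a). In (b), it gives $\pi b_N(a)\le\E\,b_N(\xi a)$, and the right side tends to $0$ by bounded convergence.
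\end{proof}

\begin{theorem}\label{array}
Let $(a_n)$ be a nonnegative array with $a_{i,n}\to a_i$ for every $i$, and put $r_{i,n}=(a_{i,n}-a_i)_+$. Then $(a_n)$ is compressible if and only if $(r_n)$ is null.
\end{theorem}

\begin{proof}
Write $a_\infty$ for the limit vector, $s=\sup_n\|a_n\|_1$ and $\eta_n=\|r_n\|_\infty$. By Fatou's lemma, $\|a_\infty\|_1\le s$.

\emph{Step 1. Either condition implies $\eta_n\to0$.} If $(r_n)$ is null, this is Lemma \ref{null}(a). Suppose that $D_\cG(a_n)\to0$ with $\cG$ thin, and that $r_{i_j,n_j}>2\eta>0$ along some $n_j\to\infty$. Then $i_j\to\infty$. For $\eta<\lambda<2\eta$, the set $\{a_{n_j}>\lambda\}$ contains $i_j$ and has at most $s/\eta$ elements. Only finitely many members of $\cG$ are that small, so for large $j$ none of them contains $i_j$. Hence $D_\cG(a_{n_j})\ge\eta$, a contradiction. From now on we assume $\eta_n\to0$.

\emph{Step 2. $(a_n)$ is compressible if and only if $(r_n)$ is.} Let $u_{i,n}=\max(a_i,r_{i,n})$. The difference $|a_{i,n}-u_{i,n}|$ is at most $a_i$ and tends to $0$, so $\|a_n-u_n\|_1\to0$. The level sets of $a_\infty$ are nested, so adding them to a thin family $\cG$ keeps it thin. After this addition, the levels $\lambda\ge\eta_n$ contribute nothing to $D_\cG(u_n)$ or $D_\cG(r_n)$. Therefore
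\[
|D_\cG(u_n)-D_\cG(r_n)|\le\int_0^{\eta_n}|\{a_\infty>\lambda\}|\,d\lambda\to0,
\]
and the claim follows from (\ref{lip}).

\emph{Step 3. If $(r_n)$ is compressible, it is null.} Let $D_\cG(r_n)\to0$ with $\cG$ thin, and fix $\tau\in(0,1)$. Hoeffding's inequality gives $P(|\sum_{i\in G}\eps_i|>\tau|G|)\le2e^{-\tau^2|G|/2}$. By the Borel--Cantelli lemma, there is an a.s.\ finite $C$ with $|\sum_{i\in G}\eps_i|\le\tau|G|+C$ for all $G\in\cG$. Hence, for every finite $S$,
\[
\Big|\sum_{i\in S}\eps_i\Big|\le\tau|S|+2\Delta(S,\cG)+C.
\]
Take $S=\{r_n>\lambda\}$ and integrate over $0<\lambda<\eta_n$ to obtain
\[
\Big|\sum_i\eps_ir_{i,n}\Big|\le\tau s+2D_\cG(r_n)+C\eta_n.
\]
Let $n\to\infty$, and then let $\tau\to0$ along a sequence.

\emph{Step 4. If $(r_n)$ is null, it is compressible.} Choose $N_1<N_2<\cdots$ with $(6L+2)\sqrt j\,b_{N_j}(r)\le1/j$. Let $\cH_j$ be given by Lemma \ref{level} for $T=\{r_n:n\ge N_j\}$ and $q=j$, and let $\cH_j(M)$ consist of its members of size at most $M$. For each $n$, dominated convergence gives $D_{\cH_j(M)}(r_n)\to D_{\cH_j}(r_n)$ as $M\to\infty$. We can thus choose $M_1<M_2<\cdots$ such that
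\[
D_{\cH_j(M_j)}(r_n)\le2/j\qquad\text{for }N_j\le n<N_{j+1}.
\]
The family $\cG=\bigcup_j\cH_j(M_j)$ satisfies $D_\cG(r_n)\to0$. A member of size $m\ge1$ comes from an index $j$ with $j(m)\le j\le m$, where $j(m)=\min\{j:M_j\ge m\}$. So there are at most $m2^{m/j(m)}$ such members. Since $j(m)\to\infty$, the family is thin.
\end{proof}

We return to the measures (\ref{mun}). Assume that $\Pi$ is not a point mass and that
\begin{equation}\label{model}
p_{i,n}=g_{i,n}(Z,\theta_i).
\end{equation}
Here $Z$ is any random element independent of $(\theta_i)_{i\ge1}$, and the $g_{i,n}$ are measurable functions with values in $[0,\infty)$ that vanish for $i>n$. No moments are assumed, and the weights may depend on one another through $Z$ in any way. The \emph{truncated mean measures} are
\[
\bar\mu_n(dx)=\sum_{i=1}^n\min\{g_{i,n}(Z,x),1\}\,\Pi(dx).
\]
Put $g_i=\lim_ng_{i,n}$ where a finite limit exists, and $g_i=0$ elsewhere. Let $p_i=g_i(Z,\theta_i)$.

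\begin{theorem}\label{main}
Under (\ref{model}), the sequence $\mu_n$ converges vaguely in $\cM$ a.s.\ if and only if the following conditions hold a.s.
\begin{enumerate}
\item[(i)] For every $k$, the sequence $\mu_n^{(k)}$ converges vaguely. Equivalently, $p_{i,n}\to p_i$ for every $i$.
\item[(ii)] The sequence $\bar\mu_n$ converges vaguely to some $\bar\mu\in\cM$.
\item[(iii)] For every $j$, we have $\sup_n\mu_n(B_j)<\infty$, and the array $(p_{i,n}1_{B_j}(\theta_i))$ is compressible. The thin family may depend on $j$ and on the outcome.
\end{enumerate}
In this case the limit is $\sum_{i\ge1}p_i\delta_{\theta_i}+\rho$, where
\begin{equation}\label{rho}
\rho(dx)=\bar\mu(dx)-\sum_{i\ge1}\min\{g_i(Z,x),1\}\,\Pi(dx)
\end{equation}
is a nonnegative measure that depends only on $Z$.
\end{theorem}

\begin{proof}
The two forms of (i) agree because $\mu_n^{(k)}-\mu_n^{(k-1)}=p_{k,n}\delta_{\theta_k}$. Convergence in the Polish space $\cM$ is a measurable event. By Theorem \ref{array}, so is the event that (i) and (iii) both hold. By Fubini's theorem we may therefore fix $Z$, and we drop it from the notation. Let $(\theta_i')$ be an independent copy of $(\theta_i)$. Primes mark quantities computed from this copy.

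\emph{Step 1. Convergence implies (i).} If $\mu_n$ converges a.s., so does the sequence obtained by replacing a single $\theta_i$ by $\theta_i'$. Subtracting, we find that for $\Pi\otimes\Pi$-almost all $(x,y)$, the sequence
\[
g_{i,n}(x)f(x)-g_{i,n}(y)f(y)
\]
has a finite limit for all $f\in\cF$. Since $\Pi$ is not a point mass, for almost every $x$ this holds with some $y\ne x$. Choosing $f$ with $f(x)=1$ and $f(y)=0$ proves (i).

\emph{Step 2. Removing the persistent atoms.} Each side of the equivalence now implies that, a.s., (i) holds and $\sup_n\mu_n(B_j)<\infty$ for all $j$. We assume this from here on. Put $r_{i,n}=(p_{i,n}-p_i)_+$ and
\begin{align*}
\alpha&=\sum_ip_i\delta_{\theta_i},&\bar\alpha(dx)&=\sum_i\min\{g_i(x),1\}\,\Pi(dx),\\
\rho_n&=\sum_ir_{i,n}\delta_{\theta_i},&\bar\rho_n(dx)&=\sum_i\min\{(g_{i,n}(x)-g_i(x))_+,1\}\,\Pi(dx).
\end{align*}
By Fatou's lemma, $\alpha\in\cM$ a.s. The three series theorem then gives $\bar\alpha\in\cM$. For $u,v\ge0$, we have
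\[
0\le u-(u-v)_+\le v,\qquad0\le\min(u,1)-\min\{(u-v)_+,1\}\le\min(v,1),
\]
and both differences tend to their upper bounds as $u\to v$. By dominated convergence, a.s.\ for all test functions $f$,
\begin{equation}\label{split}
\mu_nf-\rho_nf\to\alpha f,\qquad\bar\mu_nf-\bar\rho_nf\to\bar\alpha f.
\end{equation}
By Theorem \ref{array}, condition (iii) is equivalent to
\begin{equation}\label{rnull}
(r_{i,n}1_{B_j}(\theta_i))\text{ is a.s.\ null for every }j.
\end{equation}
For $f\in\cF$, let $Y_{i,n}=\min(r_{i,n},1)f(\theta_i)$ and $U_n=\sum_iY_{i,n}$. The terms are independent and lie in $[0,1]$, so
\begin{equation}\label{var}
\operatorname{Var}U_n\le\E U_n=\bar\rho_nf.
\end{equation}
Under (\ref{rnull}), Lemma \ref{null}(a) shows that, a.s., $U_n=\rho_nf$ for all large $n$ and the array $(Y_{i,n})$ is null.

\emph{Step 3. Convergence implies (iii).} Suppose that $\mu_n\vto\mu$ a.s. By (\ref{split}), $\rho=\mu-\alpha$ is a nonnegative measure and $\rho_n\vto\rho$. Since $r_{i,n}\to0$ for each $i$, the limit $\rho f$ is a.s.\ equal to a tail variable of $(\theta_i)$. Kolmogorov's zero-one law, applied to each $f\in\cF$, shows that $\rho$ is not random. Hence $\rho_nf-\rho_n'f\to0$ a.s.\ for every test function $f$. Exchanging $\theta_i$ and $\theta_i'$ whenever $\eps_i=-1$ preserves the joint law of the two sequences. It follows that the array
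\begin{equation}\label{sym}
\big(r_{i,n}f(\theta_i)-r_{i,n}'f(\theta_i')\big)
\end{equation}
is a.s.\ null.

Let $C$ be a nonempty bounded Borel set at distance $2\delta>0$ from some point $x$ of the support of $\Pi$. Let $O$ be the open ball of radius $\delta$ about $x$, and take $f=(1-d(\cdot,C)/\delta)_+$. Then $f=1$ on $C$, $f=0$ on $O$, and $\Pi(O)>0$. Multiply (\ref{sym}) by $1_C(\theta_i)1_O(\theta_i')$. By Lemma \ref{null}(a), the array $(r_{i,n}1_C(\theta_i)1_O(\theta_i'))$ is a.s.\ null. By Lemma \ref{null}(b), applied with $(\theta_i)$ fixed, so is $(r_{i,n}1_C(\theta_i))$. The support of $\Pi$ has at least two points, so each $B_j$ is a disjoint union of at most two such sets $C$. This proves (\ref{rnull}).

\emph{Step 4. Convergence implies (ii).} For $f\in\cF$, we now have $U_n\to\rho f$ a.s. If $\E U_n$ tended to infinity along a subsequence, then (\ref{var}) and Chebyshev's inequality would force $U_n\to\infty$ in probability along it. So $\E U_n$ is bounded, and by (\ref{var}) the sequence $U_n$ is bounded in $L^2$. Hence $\bar\rho_nf=\E U_n\to\rho f$. By (\ref{split}), $\bar\mu_n\vto\bar\alpha+\rho$.

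\emph{Step 5. The conditions imply convergence.} By (ii) and (\ref{split}), $\rho=\bar\mu-\bar\alpha$ is a nonnegative measure and $\bar\rho_n\vto\rho$. Fix $f\in\cF$. Then $\E U_n\to\rho f$, and $\operatorname{Var}U_n$ is bounded. The arrays $(Y_{i,n})$ and $(Y_{i,n}')$ are a.s.\ null, so $\sum_i\eps_i(Y_{i,n}-Y_{i,n}')\to0$ a.s. As a process in $n$, this sum has the same law as $U_n-U_n'$. Thus $U_n-U_n'\to0$ a.s.

Fixing a typical value of $(\theta_i')$, we obtain constants $z_n$ with $U_n-z_n\to0$ a.s. Since $U_n-\E U_n$ is bounded in $L^2$, the numbers $\E U_n-z_n$ are bounded. So $U_n-z_n$ is bounded in $L^2$, and its mean tends to $0$. Hence $z_n\to\rho f$, and $\rho_nf\to\rho f$ a.s. Because $\cF$ is countable, (\ref{split}) yields $\mu_n\vto\alpha+\rho$ a.s.
\end{proof}

For independent weights, the criterion involves neither $X$ nor $\Pi$.

\begin{corollary}\label{indep}
Let the array $(p_{i,n})$ be independent of $(\theta_i)$, and put $s_n=\sum_ip_{i,n}$. Then $\mu_n$ converges vaguely a.s.\ if and only if, a.s., $p_{i,n}\to p_i$ for every $i$, $s_n$ has a finite limit $s$, and $(p_{i,n})$ is compressible. The limit is
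\[
\sum_ip_i\delta_{\theta_i}+\Big(s-\sum_ip_i\Big)\Pi.
\]
\end{corollary}

\begin{proof}
Take $Z=(p_{i,n})$ and fix it. Suppose that $\mu_n$ converges a.s., and choose $f\in\cF$ with $\Pi f>0$. The variable $\mu_nf$ lies in $[0,s_n]$ and has mean $s_n\Pi f$, so $P(\mu_nf\ge s_n\Pi f/2)\ge\Pi f/2$. Hence $s_n$ is bounded, and by bounded convergence $s_n\Pi f=\E\mu_nf$ converges. Condition (i) gives $p_{i,n}\to p_i$. Now apply Lemma \ref{null}(b) to (\ref{rnull}), with $j$ so large that $\Pi(B_j)>0$. We find that $(r_n)$ is null, so $(p_{i,n})$ is compressible by Theorem \ref{array}.

Conversely, the three conditions make $(r_n)$ null, and Lemma \ref{null}(a) gives (\ref{rnull}). For large $n$ we have $\bar\rho_n=\|r_n\|_1\Pi$, and $\|r_n\|_1=s_n-\sum_i\min(p_{i,n},p_i)\to s-\sum_ip_i$. By (\ref{split}), this gives (ii) and identifies (\ref{rho}).
\end{proof}

Limits carried by the locations correspond to $\rho=0$. For them, we obtain the following corrected and stronger form of the statement of Al-Labadi (2016).

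\begin{corollary}\label{atomic}
Assume (\ref{model}) with $\Pi$ nonatomic, and let $\mu=\sum_i\tilde p_i\delta_{\theta_i}$ be any random element of $\cM$ of this form. The following statements, each understood a.s., are equivalent.
\begin{enumerate}
\item[(a)] $\mu_n\vto\mu$.
\item[(b)] $\mu_n^{(k)}\vto\mu^{(k)}$ for every $k$, and $\lim_k\limsup_n\sum_{i>k}p_{i,n}1_{B_j}(\theta_i)=0$ for every $j$.
\item[(c)] For every $j$, the total variation $|\mu_n-\mu|(B_j)$ tends to $0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The locations are a.s.\ distinct, so $|\mu_n-\mu|(B_j)=\sum_i|p_{i,n}-\tilde p_i|1_{B_j}(\theta_i)$. Splitting this sum at $k$ shows that (b) and (c) are equivalent, and (c) clearly implies (a).

Assume (a). Theorem \ref{main} gives $\mu=\sum_ip_i\delta_{\theta_i}+\rho$. The measure $\rho$ is independent of the locations and has at most countably many atoms, so $\rho(\{\theta_1,\theta_2,\ldots\})=0$ a.s. But $\rho\le\mu$ is carried by that set. Hence $\rho=0$ and $\tilde p_i=p_i$. For every test function $f$, (\ref{split}) and dominated convergence now give
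\[
|\mu_n-\mu|f=\rho_nf+\sum_i(p_i-p_{i,n})_+f(\theta_i)\to0,
\]
which is (c).
\end{proof}

\section{Applications to Bayesian Nonparametric Priors}

Suppose first that the weights are independent of the locations and are ranked, so that $p_{1,n}\ge p_{2,n}\ge\cdots$. This is the case for approximations obtained by inverting a homogeneous L\'evy tail. The level sets are then initial segments of $\mathbb N$, which form a thin family. By Corollary \ref{indep}, such an approximation converges a.s.\ exactly when its individual weights and its total mass do.

The weights of the nonhomogeneous beta process are neither ranked nor independent of the locations. Let $A_0$ be a continuous cumulative hazard function on $[0,t_0]$, with $\gamma=A_0(t_0)\in(0,\infty)$, and let $\Pi=dA_0/\gamma$. Let $c:[0,t_0]\to(0,\infty)$ be a Borel function, and put $c_i=c(\theta_i)$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process independent of $(\theta_i)$. For numbers $c>0$ and $0\le h\le1/2$, define
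\begin{gather*}
\varphi_c(h,s)=\frac{\gamma\,\Gamma(c+1)}{\Gamma(1+ch)\Gamma(c-ch)}\,s^{ch-1}(1-s)^{c-ch-1},\qquad0<s<1,\\
F_c(h,x)=\int_x^1\varphi_c(h,s)\,ds,\qquad Q_c(h,u)=\inf\{x\in[0,1]:F_c(h,x)\le u\}.
\end{gather*}
For $h>0$, the function $\varphi_c(h,\cdot)$ is $\gamma/h$ times the beta$(ch,c-ch)$ density. In particular, $Q_c(h,u)=0$ exactly when $hu\ge\gamma$. For $n\ge2$, put
\[
A_n=\sum_{i=1}^nQ_{c_i}(1/n,\Gamma_i)\,\delta_{\theta_i},\qquad A=\sum_{i=1}^\infty Q_{c_i}(0,\Gamma_i)\,\delta_{\theta_i},
\]
and denote their weights by $p_{i,n}$ and $p_i$.

The series $A$ is the representation of the beta process due to Wolpert and Ickstadt (1998). The approximation $A_n$ was proposed by Al-Labadi (2016) for piecewise continuous $c(\cdot)$. That paper proves $p_{i,n}\to p_i$ and infers vague convergence from the truncation statement, so the tail condition remains to be verified. Al-Labadi and Zarepour (2018) treat constant $c$. For homogeneous processes, Nguyen et al.\ (2024) bound the error of related i.i.d.\ approximations in the law of the observations. The following theorem concerns the sample paths. We write $\|\cdot\|$ for the total variation norm and $\psi$ for the digamma function.

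\begin{theorem}\label{beta}
(a) For every Borel function $c(\cdot)>0$, we have $\|A_n-A\|\to0$ a.s.

(b) If $c(\cdot)$ is bounded away from $0$ and $\infty$, then a.s.
\[
\Big\|n(A_n-A)-\sum_{i\ge1}q_i\delta_{\theta_i}\Big\|\to0\qquad\text{and}\qquad0<\sum_i|q_i|<\infty,
\]
where
\[
q_i=c_ip_i(1-p_i)^{1-c_i}\int_{p_i}^1\frac{(1-s)^{c_i-1}}{s}\Big[\log\frac s{1-s}+\psi(c_i)-\psi(1)\Big]ds.
\]
\end{theorem}

\begin{proof}
(a) Model (\ref{model}) holds with $Z=(\Gamma_i)$. As $h\to0$, dominated convergence gives $F_c(h,x)\to F_c(0,x)$ for $x>0$. The limit decreases continuously and strictly from $\infty$ to $0$, so $p_{i,n}\to p_i$. It remains to check the tail condition of Corollary \ref{atomic}(b).

First suppose that $ch\le1$. Log-convexity of the gamma function gives $\Gamma(c)/\Gamma(c-ch)\le c^{ch}$. We also have $\Gamma(1+ch)\ge1/2$ and $(cs)^{ch}\le1+cs$. Hence
\[
\varphi_c(h,s)\le\varphi_c^*(s):=2\gamma c(1+cs)s^{-1}(1-s)^{c/2-1}.
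\]
So $Q_c(h,u)\le Q_c^*(u)$, where $Q_c^*$ is the inverse of $x\mapsto\int_x^1\varphi_c^*(s)\,ds$. Moreover,
\[
\int_0^\infty Q_c^*(u)\,du=\int_0^1s\varphi_c^*(s)\,ds=\gamma\Big(4+\frac{8c}{c+2}\Big)\le12\gamma.
\]
By Campbell's formula, $\sum_iQ_{c_i}^*(\Gamma_i)<\infty$ a.s. This series dominates the weights of $A$, and it dominates the weights $p_{i,n}$ with $c_i\le n$.

Next suppose that $c>n$. Then
\[
\int_0^1s^2\varphi_c(1/n,s)\,ds=\gamma\,\frac{1+c/n}{1+c}\le\frac{2\gamma}n,
\]
so $Q_c(1/n,u)\le(2\gamma/(nu))^{1/2}$. Let $J_n=\{i\le n:c_i>n\}$. By the strong law of large numbers, a.s., $|J_n|/n\to0$ and $\kappa=\inf_i\Gamma_i/i>0$. Since $\sum_{i\in J_n}i^{-1/2}\le2|J_n|^{1/2}$, we obtain
\[
\sum_{i\in J_n}p_{i,n}\le2\Big(\frac{2\gamma|J_n|}{\kappa n}\Big)^{1/2}\to0.
\]
The two cases together give the tail condition.

(b) Let $h_0=\frac12\min\{1,1/\sup c(\cdot)\}$. Differentiation gives
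\[
\partial_h\log\varphi_c(h,s)=c\Big[\log\frac s{1-s}+\psi(c-ch)-\psi(1+ch)\Big].
\]
Hence there is a constant $C$ such that, for $c$ in the range of $c(\cdot)$, $0\le h\le h_0$ and $0<x\le1/2$,
\[
F_c(h,x)\le C|\log x|,\qquad|\partial_hF_c(h,x)|\le C\log^2x,\qquad\varphi_c(h,x)\ge x^{-1/2}/C.
\]
For $hu<\gamma$, the implicit function theorem shows that $Q=Q_c(h,u)$ satisfies
\[
\partial_hQ=\frac{(\partial_hF_c)(h,Q)}{\varphi_c(h,Q)}.
\]
At $h=0$, this gives $n(p_{i,n}-p_i)\to q_i$ for each $i$.

Now let $u\ge C\log2$. The first bound gives $Q\le e^{-u/C}\le1/2$. For $hu<\gamma$, the other two give
\[
|\partial_hQ|\le C^2Q^{1/2}\log^2Q\le C'e^{-u/(4C)},
\]
with another constant $C'$. If $\gamma/u\le h_0$, then $Q\to0$ as $h\uparrow\gamma/u$, because $F_c(\gamma/u,x)<u$ for all $x>0$. Beyond that point $Q$ vanishes. So $h\mapsto Q_c(h,u)$ is Lipschitz on $[0,h_0]$ with constant $C'e^{-u/(4C)}$. Therefore
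\[
n|p_{i,n}-p_i|\le C'e^{-\Gamma_i/(4C)}\qquad\text{if }n\ge\max(i,1/h_0)\text{ and }\Gamma_i\ge C\log2.
\]
Since $\Gamma_i\ge\kappa i$, this bound is summable in $i$, and for large $n$ we also have $n\sum_{i>n}p_i\le n\sum_{i>n}e^{-\kappa i/C}\to0$. Dominated convergence proves the stated limit and shows that $\sum_i|q_i|<\infty$. Finally, $p_i\to0$, so the integral in $q_i$ tends to $-\infty$. Thus $q_i\ne0$ for large $i$.
\end{proof}

\section{Examples: Comparison to Other Criteria}

None of the three conditions of Theorem \ref{main} can be omitted. Alternating between $\delta_{\theta_1}$ and $\delta_{\theta_2}$ violates only (i). The weights $p_{i,n}=(2+(-1)^n)/n$ violate only (ii). The sequence $\mu_n=\delta_{\theta_n}$ violates only (iii). Some restriction such as (\ref{model}) is also needed. Let $\Pi$ be nonatomic, and let $\mu_n$ be the unit mass at a point among $\theta_2,\ldots,\theta_n$ nearest to $\theta_1$. Then $\mu_n\vto\delta_{\theta_1}$ a.s., although $p_{1,n}=0$ for all $n$.

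Theorem \ref{array} also characterizes the Borel property studied by Hill. Let $(a_{i,n})$ be a regular summability matrix, that is, a real array with $a_{i,n}\to0$ for every $i$ and $\sum_ia_{i,n}\to1$. It has the Borel property exactly when it is null. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) gives $b_N(a_\pm)\le2b_N(a)$. Hence \emph{a regular matrix has the Borel property if and only if its positive and negative parts are both compressible.}

Condition (\ref{hill}) is unchanged when the entries of each row are permuted. The next example shows that no condition with this invariance can be both necessary and sufficient. It also shows how (\ref{crit}) is used to prove divergence.

\begin{corollary}\label{norlund}
Let $w_0\ge w_1\ge\cdots>0$, with $W_n=w_0+\cdots+w_{n-1}\to\infty$, and put $\ell_n=\lceil\log n\rceil$. For the weights $p_{i,n}=w_{i-1}/W_n$, $i\le n$, we always have $\mu_n\vto\Pi$ a.s. For the reversed weights $p_{i,n}=w_{n-i}/W_n$, this holds if and only if $W_{\ell_n}/W_n\to0$.
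\end{corollary}

\begin{proof}
In both cases $p_{i,n}\to0$ and $s_n=1$. By Corollary \ref{indep}, only compressibility is in question. The first array is ranked, and hence compressible. For the second, denote row $n$ by $a_n$. Its nonempty level sets $S_\lambda$ are intervals $I_{n,m}=\{n-m+1,\ldots,n\}$. Put
\[
R_n(m)=\int_0^\infty|S_\lambda|\,1\{|S_\lambda|\le m\}\,d\lambda.
\]
Then $R_n(m)\le W_m/W_n$. Also, for positive integers $K$ and $\ell\le n$,
\begin{equation}\label{Rn}
\frac{W_\ell}{W_n}=\int_0^\infty\min(|S_\lambda|,\ell)\,d\lambda\le R_n(K\ell)+\frac1K.
\end{equation}

If $W_{\ell_n}/W_n\to0$, choose integers $K_n\to\infty$ with $K_nW_{\ell_n}/W_n\to0$. Let $\cG$ consist of $\emptyset$ and the intervals $I_{n,m}$ with $K_n\ell_n<m\le n$. The number of $n$ with $K_n\ell_n<m$ is at most $e^{o(m)}$, so $\cG$ is thin. Moreover,
\[
D_\cG(a_n)\le R_n(K_n\ell_n)\le K_nW_{\ell_n}/W_n\to0.
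\]

Otherwise, there is an integer $K$ with $W_{\ell_N}/W_N\ge2/K$ for infinitely many $N$. Let $\cG$ be any thin family. Its members of size at most $2K\ell_N$ cover at most $N^{o(1)}$ integers. So for large $N$ there is an $n\in(N/2,N]$ such that $I_{n,K\ell_N}$ meets none of them. Then $\Delta(I_{n,m},\cG)=m$ for all $m\le K\ell_N$. Along the chosen values of $N$, (\ref{Rn}) and $W_n\le W_N$ give $D_\cG(a_n)\ge R_n(K\ell_N)\ge1/K$. Thus the array is not compressible.
\end{proof}

For $w_k=1/((k+2)\log(k+2))$, we have $W_n\sim\log\log n$. Both arrays then give a.s.\ convergence, although (\ref{hill}) fails. If $W_n$ grows so slowly that $W_{\ell_n}\ge W_n/2$ infinitely often, the first array gives a.s.\ convergence and the second does not. The two resulting measures nevertheless have the same law for each $n$.

\section{Conclusions}

Almost sure vague convergence of the measures (\ref{mun}) is equivalent to three conditions: convergence of every truncation, convergence of the truncated mean measures, and compressibility of the weights on bounded sets. Every limit is the sum of the persistent atoms and a measure that is independent of the locations. When the second part vanishes, the convergence holds in total variation on bounded sets. For the beta process, this justifies the finite approximation for every concentration function, and Theorem \ref{beta} gives its first order error when that function is bounded away from zero and infinity.

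\begin{thebibliography}{99}
\bibitem{AL} Al-Labadi, L. (2016). On metrizing vague convergence of random measures with applications on Bayesian nonparametric models. arXiv:1610.03083.
\bibitem{ALZ} Al-Labadi, L. and Zarepour, M. (2018). On approximations of the beta process in latent feature models: point processes approach. \emph{Sankhy\=a A}, 80, 59--79.
\bibitem{BeLa} Bednorz, W. and Lata{\l}a, R. (2014). On the boundedness of Bernoulli processes. \emph{Annals of Mathematics}, 180, 1167--1203.
\bibitem{F} Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. \emph{Annals of Statistics}, 1, 209--230.
\bibitem{H1} Hill, J. D. (1951). The Borel property of summability methods. \emph{Pacific Journal of Mathematics}, 1, 399--409.
\bibitem{H2} Hill, J. D. (1954). Remarks on the Borel property. \emph{Pacific Journal of Mathematics}, 4, 227--242.
\bibitem{Hj} Hjort, N. L. (1990). Nonparametric Bayes estimators based on beta processes in models for life history data. \emph{Annals of Statistics}, 18, 1259--1294.
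\bibitem{K1} Kallenberg, O. (1975). On symmetrically distributed random measures. \emph{Transactions of the American Mathematical Society}, 202, 105--121.
\bibitem{K2} Kallenberg, O. (2017). \emph{Random Measures, Theory and Applications}. Springer.
\bibitem{LT} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem{N} Nguyen, T. D., Huggins, J., Masoero, L., Mackey, L. and Broderick, T. (2024). Independent finite approximations for Bayesian nonparametric inference. \emph{Bayesian Analysis}, 19, 1187--1224.
\bibitem{PP} Park, J. and Pham, H. T. (2024). On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. \emph{Annals of Mathematics}, 199, 1293--1321.
\bibitem{P} Pruitt, W. E. (1966). Summability of independent random variables. \emph{Journal of Mathematics and Mechanics}, 15, 769--776.
\bibitem{W} Weber, M. (1995). Borel matrix. \emph{Commentationes Mathematicae Universitatis Carolinae}, 36(2).
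\bibitem{WI} Wolpert, R. L. and Ickstadt, K. (1998). Simulation of L\'evy random fields. In \emph{Practical Nonparametric and Semiparametric Bayesian Statistics}, 227--242. Springer.
\end{thebibliography}

\end{document}
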